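# An Additive Approximation Scheme for Integer M$^\natural$-convex Minimization with a Fixed Number of Linear Inequality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing an integer-valued M$^\natural$-convex function $g$, given by an evaluation oracle, over the integer points that satisfy $m$ linear inequalities with arbitrary rational coefficients. For every fixed $m$ and $\varepsilon>0$ we give a deterministic algorithm that, on a feasible instance, finds an integer point of value at most $\mathrm{OPT}+\varepsilon(\mathrm{OPT}-\min g)$ that violates each inequality by at most $\varepsilon$ times its largest absolute coefficient. The running time is polynomial in the input length and in the side length of a box containing the effective domain. Hence it is polynomial for matroids, integer-valued valuated matroids, and integer-valued gross substitutes valuations. Rounding a continuous optimum guarantees only a violation of the order of the largest coefficient, and all solutions of the required quality may be far from the continuous optima. The degree of our polynomial depends on $m$ and $\varepsilon$. It comes from a compactness argument, and we give no explicit bound on it.

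## 1. Introduction

The M$^\natural$-convex functions of Murota and Shioura [15] can be minimized in polynomial time from their values. They include linear functions on the bases of a matroid, valuated matroids, and the negatives of gross substitutes valuations (see [9, 13]). Fujishige, Hayashi, and Nagano [8] added one linear inequality and gave polynomial algorithms for the convex extensions of L$^\natural$- and M$^\natural$-convex functions. They left aside the integrality of the solution and the case of several inequalities. We treat both for M$^\natural$-convex functions.

The integer problem contains the subset sum problem, so some violation of the inequalities has to be allowed. For a fixed number of inequalities, rounding a continuous optimum gives a violation of the order of the largest coefficient. Bounds of this type are due to Ravi and Goemans [16] for spanning trees; see [1, 10] for matroids and [12, 19] for M$^\natural$-convex functions. With nonnegative data, guessing the large elements leads to multiplicative approximation schemes [10, 19] (also see [5]). However, a small fraction of the right-hand side can be far larger than every coefficient, and these schemes do not handle equations or mixed signs.

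We show that the violation can be reduced to an arbitrarily small fixed fraction of the largest coefficient, with an arbitrarily small relative loss in the objective. Such a violation was achieved for linear functions on a box by Brinkop et al. [2]. For represented matroids it follows by rounding from the randomized pseudo-polynomial algorithm of [3], but no pseudo-polynomial algorithm exists for matroids given by an oracle [4].

The closest result for general matroids is due to Eisenbrand, Rohwedder, and Węgrzycki [7]. They find a base with a prescribed weight vector when the weights are small integers, by showing that such a base lies near a fractional solution. For arbitrary weights this proximity fails even approximately (Example 2.2). To our knowledge, our result is new already for the feasibility problem on a general matroid.

The proof separates two kinds of directions in the space of constraint values. A direction is *rigid* if the weights in that direction, taken modulo 1, are distributed in nearly the same way in all solutions of small cost. In rigid directions we replace an unknown optimal solution, piece by piece, by one that can be enumerated. An argument of Razborov [17] on submodular complexity measures shows that the errors do not accumulate. In the other directions a Kronecker-type argument shows that the error can be corrected at negligible cost.

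Section 2 describes the problem and states the main theorem. Section 3 proves the required properties of Lagrangian minimizers. Section 4 gives the algorithm and proves its validity. Section 5 treats nonlinear side conditions and the limits of the theorem.

## 2. Definitions and Problem Description

Let $U$ be a finite set. A function $g:\mathbf Z^U\to\mathbf R\cup\{+\infty\}$ is *M-convex* if for all $p,p'\in\mathrm{dom}\,g$ and $u$ with $p(u)>p'(u)$ there is $v$ with $p(v)<p'(v)$ and
$$g(p-\chi_u+\chi_v)+g(p'+\chi_u-\chi_v)\le g(p)+g(p').$$
It is *M$^\natural$-convex* if it becomes M-convex when the coordinate $-\sum_u p(u)$ is appended. We write $\hat g$ for its convex closure. Consider
$$(P):\quad \text{Minimize } g(p)\quad\text{subject to } Ap\le b,\ \ p\in\mathbf Z^U, \tag{2.1}$$
under the following assumptions.

(i) $g$ is M$^\natural$-convex and integer-valued on $\mathrm{dom}\,g\subseteq\{0,\dots,K\}^U$, where $K\ge1$. We are given an evaluation oracle, a point of $\mathrm{dom}\,g$, and an upper bound on $|g|$ over $\mathrm{dom}\,g$.

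(ii) $A$ is a rational matrix with $m$ nonzero rows, and $b$ is rational.

The input length is $|U|$ plus the binary lengths of $A$, $b$, and the bound in (i). Define $a\in\mathbf R^m$ by $a_i=\max_u|A_{iu}|$. If $(P)$ is feasible, let OPT be its optimal value and put
$$\Gamma=\mathrm{OPT}-\min\{\hat g(p)\mid Ap\le b+a\}. \tag{2.2}$$
Note that $0\le\Gamma\le\mathrm{OPT}-\min g$.

**Theorem 2.1**: *Fix $m$ and $\varepsilon>0$. Under* (i) *and* (ii) *there is a deterministic algorithm, polynomial in $K$ and the input length, that either correctly reports that $(P)$ is infeasible or returns $p\in\mathrm{dom}\,g$ with $Ap\le b+\varepsilon a$. If $(P)$ is feasible, then $g(p)\le\mathrm{OPT}+\varepsilon\Gamma$.*

**Example 2.2**: Let $g$ be the sum of the coordinates on $\{0,1\}^{2N}$. Impose one equation with right-hand side $1/2$, with $N$ coefficients $1$ and $N$ coefficients $-1+1/(2N)$. The all-one vector is feasible, and the continuous optima have $\ell_1$-norm $1/2$. An integer point with violation at most $1/4$ must use equally many variables of both kinds, and at least $N/2$ of each.

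We will work with valuated matroids. Let $E=\{1,\dots,n\}$ and $\omega:2^E\to\mathbf R\cup\{+\infty\}$, and call the sets of finite value *bases*. We call $\omega$ a *valuated matroid* if a base exists and for all bases $B,B'$ and $e\in B\setminus B'$ there is $e'\in B'\setminus B$ with
$$\omega(B-e+e')+\omega(B'+e-e')\le\omega(B)+\omega(B'). \tag{2.3}$$
All bases have the same size. Let $\hat\omega$ be the convex closure of $\chi_B\mapsto\omega(B)$. Let $\mathcal B(C,F)$ be the family of bases that agree with a set $C$ outside $F$. For a function $f$ on $E$ we write $f(B)=\sum_{e\in B}f(e)$ and $f(x)=\sum_e x(e)f(e)$. We use the following known facts.

(V1) For bases $B,B'$ and $X\subseteq B\setminus B'$ there is $Y\subseteq B'\setminus B$ with $\omega(B-X+Y)+\omega(B'+X-Y)\le\omega(B)+\omega(B')$ [14].

(V2) Adding a linear function, restricting to a nonempty $\mathcal B(C,F)$, and complementing all bases give valuated matroids. The minimizers of a valuated matroid are the bases of a matroid [13].

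(V3) The function $f\mapsto\max_B\{f(B)-\omega(B)\}$ is submodular on $\mathbf R^E$ [13].

(V4) The intersection of two matroid base polytopes is integral [6].

(V5) Given a base, a valuated matroid can be minimized in polynomial time [13]. Hence, for rational data, $\hat\omega$ can be minimized subject to linear equations in polynomial time by the ellipsoid method [11].

Throughout, $w:E\to\{0,1/W,\dots,1\}^m$ for some positive integer $W$, and $\|\cdot\|$ is the Euclidean norm. The *profile* of $x\in\mathbf R^E$ on $F\subseteq E$ is the pair $(\sum_{e\in F}x(e),\ \sum_{e\in F}x(e)w(e))$. A *price on* $F_1,\dots,F_k$ is a function
$$\pi(e)=\sum_{j=0}^k\chi_{F_j}(e)\,(\mu_j+\langle\lambda_j,w(e)\rangle),\qquad F_0=E, \tag{2.4}$$
with $\mu_j\in\mathbf R$ and $\lambda_j\in\mathbf R^m$. We call $(\omega,w)$ *generic* if the following holds.

(G) Let $\pi$ be a price on any sets $F_1,\dots,F_k$, and let $\Phi$ be the convex hull of the minimizers of $\omega+\pi$ on a nonempty $\mathcal B(C,F)$. Then the points of $\Phi$ are determined by their profiles on $F_0,\dots,F_k$.

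A matroid base polytope of dimension $d$ has at most $2d$ nonconstant coordinates, since $d$ is $n$ minus the number of connected components. So under (G) the polytope $\Phi$ has at most
$$\nu(k)=2(k+1)(m+1) \tag{2.5}$$
nonconstant coordinates.

**Lemma 2.3**: *If $\omega$ is integer-valued and $\eta=1/(4n\cdot n!\,(nW)^n)$, then adding $\sum_{e\in B}\eta^e$ to $\omega(B)$ makes $(\omega,w)$ generic.*

(Proof) Suppose that (G) fails. Let $B_0,\dots,B_d$ be affinely independent vertices spanning $\Phi$. Then some nonzero $y=\sum_i\alpha_i(\chi_{B_i}-\chi_{B_0})$ has all its profiles zero. By Cramer's rule we can take integers $\alpha_i$ with $|\alpha_i|\le n!(nW)^n$. Since $\pi(y)=0$ and all $B_i$ are minimizers, $\sum_e\eta^ey(e)$ is an integer. But $y$ is a nonzero integral vector with $|y(e)|\le1/(4\eta)$, so this sum has absolute value strictly between 0 and 1. □

## 3. The Lagrangian Function and Its Minimizers

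In this section $(\omega,w)$ is generic. We begin with a form of the standard rounding argument (cf. [10]).

**Lemma 3.1**: *Let $F_1,\dots,F_k$ be disjoint with union $F$, and let $0<\Lambda\le\infty$. Suppose that $\hat\omega(x_0)<\infty$, that $x_0$ agrees with $\chi_C$ outside $F$, and that every $x_0(F_j)$ is an integer. Then there are a price $\pi=\langle\lambda,w\rangle+\sum_j\mu_j\chi_{F_j}$ with $\|\lambda\|\le\Lambda$ and a random base $Q$ with mean $x=\mathbb E\chi_Q$ such that*

(a) $\mathbb E\,\omega(Q)+\Lambda\|w(x)-w(x_0)\|\le\hat\omega(x_0)$, *where $\infty\cdot0=0$;*

(b) *$Q$ always minimizes $\omega+\pi$ on $\mathcal B(C,F)$, and $|Q\cap F_j|=x_0(F_j)$ for all $j$;*

(c) *$\chi_Q$ always differs from $x$ in at most $\nu(k)$ coordinates.*

(Proof) Let $x$ minimize $\hat\omega(x)+\Lambda\|w(x)-w(x_0)\|$ subject to $x=x_0$ outside $F$ and $x(F_j)=x_0(F_j)$ for all $j$. The optimality conditions give $\lambda$ and $\mu_j$ such that $x$ lies in the polytope $\Phi$ of (G). By (V4), applied to $\Phi$ and a partition matroid, $x$ is a convex combination of vertices of $\Phi$ with the same values $x(F_j)$. This defines $Q$. Part (a) holds because $\hat\omega$ is affine on $\Phi$, and (c) follows from (2.5). □

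A *move* of a base $Q$ from $I$ to $J$ is a pair $(X,Y)$ with $\emptyset\ne X\subseteq Q\cap I$ and $Y\subseteq J\setminus Q$ such that $Q-X+Y$ is a base. The next lemma is a quantitative form of the substitutes property. It says that a local minimizer nearly agrees with a global one on any set that interacts weakly with the outside.

**Lemma 3.2**: *Let $S\subseteq F\subseteq G$ and $G\setminus F=J_1\cup\dots\cup J_s$. Let $h=\omega+\pi$, where $\pi$ is a price on $k$ sets. Let $Q$ minimize $h$ on $\mathcal B(Q,F)$, and let $M$ minimize $h$ on $\mathcal B(Q,G)$. Suppose that every move $(X,Y)$ of $Q$ from $S$ to some $J_l$, or from some $J_l$ to $S$, with $h(Q-X+Y)\le h(Q)$ has $|X|\le D$. Then*
$$|(Q\triangle M)\cap S|\le2(sD+\nu(k)).$$

(Proof) Put $X=(Q\setminus M)\cap S$. Among the bases $Q-X'+Y$ with $X'\subseteq X$ and $Y\subseteq M\setminus Q$, choose a minimizer $Q_1$ of $h$ with $|X'|$ maximum. If $e\in X\setminus X'$, then (2.3) for $Q_1,M$ and the optimality of $M$ give $e'\in M\setminus Q$ with $h(Q_1-e+e')\le h(Q_1)$, a contradiction. Hence $Q_1=Q-X+Y$.

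For any $Z\subseteq Y$, (V1) gives $X''\subseteq X$ with
$$h(Q_1-Z+X'')+h(Q+Z-X'')\le h(Q_1)+h(Q).$$
By the choice of $Q_1$ we get $h(Q+Z-X'')\le h(Q)$. Taking $Z=Y\cap J_l$ shows $|Y\cap J_l|\le D$. Taking $Z=\{e\}$ with $e\in Y\cap F$ shows that $e$ is a nonconstant coordinate among the minimizers on $\mathcal B(Q,F)$. Thus $|X|=|Y|\le sD+\nu(k)$. The same argument for the complements of the bases bounds $|(M\setminus Q)\cap S|$. □

**Lemma 3.3**: *Suppose that $\omega\ge0$ and that $E$ is partitioned into $N$ parts. For any bases $P,B$, the vector $\chi_B-\chi_P$ is a sum of at most $N^2$ vectors $\chi_Y-\chi_X$, where each $(X,Y)$ is a move of $P$ from a part to a part and $\omega(P-X+Y)\le\omega(B)+2N\omega(P)$.*

(Proof) Apply (V1) to $P$, $B$, and the intersection $X$ of $P\setminus B$ with one part. Both $P-X+Y$ and $B+X-Y$ have value at most $\omega(B)+\omega(P)$. Keep the former, and repeat with the latter in place of $B$. This gives at most $N$ bases $P-X+Y$, each with $X$ inside one part. Split each of them in the same way according to the parts meeting $Y$. □

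The next lemma and its proof are due to Razborov [17], who formulated them for submodular complexity measures.

**Lemma 3.4**: *Let $\rho$ be a nonnegative symmetric submodular function on the subsets of a finite set $\Omega$, with $\rho(\emptyset)=0$. If $H_1,\dots,H_s$ separate the points of $\Omega$, then $\rho(S)\le2\sum_j\rho(H_j)$ for all $S\subseteq\Omega$.*

(Proof) Let $R_j$ be a uniformly random member of the Boolean algebra generated by $H_1,\dots,H_j$. It is distributed as $(R\cap H_j)\cup(R'\setminus H_j)$, where $R,R'$ are independent copies of $R_{j-1}$. The complement of $R'\setminus H_j$ is distributed as $R\cup H_j$. Hence
$$\mathbb E\rho(R_j)\le\mathbb E[\rho(R\cap H_j)+\rho(R\cup H_j)]\le\mathbb E\rho(R_{j-1})+\rho(H_j).$$
Now $S$ is the symmetric difference of $R_s$ and $R_s\triangle S$, which are both uniformly random subsets of $\Omega$. Finally, $\rho(X\triangle Y)\le\rho(X\setminus Y)+\rho(Y\setminus X)\le\rho(X)+\rho(Y)$. □

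When $\min\omega=0$, define
$$\kappa(f)=\max_{B,B'}\{f(B)-f(B')-\omega(B)-\omega(B')\}. \tag{3.1}$$
This function is nonnegative, vanishes at 0, and satisfies $\kappa(-f)=\kappa(f)=\kappa(f+c)$ for constants $c$. It is submodular by (V3). The point of the next bound is that it does not depend on the size of the cubes.

**Lemma 3.5**: *Suppose that $\min\omega=0$, and let $\tau:E\to\mathbf R^r$ satisfy $\kappa(\tau_l)\le2$ for every $l$. Let $\sigma>0$ and $z_0\in\mathbf R^r$. For $z\in z_0+2\sigma\mathbf Z^r$ put $F_z=\tau^{-1}(z+[0,\sigma)^r)$. If bases $B,B'$ agree outside $\bigcup_zF_z$ and $|B\cap F_z|=|B'\cap F_z|$ for all $z$, then for every $l$*
$$\sum_z|\tau_l(B'\cap F_z)-\tau_l(B\cap F_z)|\le4r+2+\omega(B)+\omega(B'). \tag{3.2}$$

(Proof) For $j\in\mathbf Z$ put $f_{lj}=\min\{\sigma,\max\{0,\tau_l-z_0(l)-j\sigma\}\}$. Submodularity gives $\kappa(f\wedge c)+\kappa(f\vee c)\le\kappa(f)$ for constants $c$. Applying this repeatedly, we get $\sum_j\kappa(f_{lj})\le2$.

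Let $\Omega=\{z\mid F_z\ne\emptyset\}$. For $S\subseteq\Omega$, let $\rho(S)$ be the minimum of $\kappa(f)$ over all $f:E\to[0,\sigma]$ that equal $\sigma$ on $F_z$ for $z\in S$ and $0$ on $F_z$ for $z\notin S$. Let $f_S$ attain it. The function $\rho$ satisfies the hypotheses of Lemma 3.4. For odd $j$, each $f_{lj}$ is constantly $0$ or $\sigma$ on each $F_z$, and the resulting subsets separate $\Omega$. Hence $\kappa(f_S)\le4r$ for every $S$.

For $f,f':E\to[0,\sigma]$ put $f\oplus f'=(f\wedge(\sigma-f'))\vee((\sigma-f)\wedge f')$. Since $(\sigma-f)\wedge f'=\sigma-(f\vee(\sigma-f'))$, we have
$$\kappa(f\oplus f')\le\kappa(f\wedge(\sigma-f'))+\kappa(f\vee(\sigma-f'))\le\kappa(f)+\kappa(f').$$
Where $f$ is $0$ or $\sigma$, the function $f\oplus f'=f'\oplus f$ equals $f'$ or $\sigma-f'$, respectively.

Fix $l$. Combine by $\oplus$ the functions $f_{lj}$ for those even $j$ with $z(l)=z_0(l)+j\sigma$ for some $z\in\Omega$. The result $f$ has $\kappa(f)\le2$, and on each $F_z$ it equals $\pm\tau_l$ plus a constant. Passing to $f\oplus f_S$ reverses the sign exactly for $z\in S$. So for a suitable $S$ the left-hand side of (3.2) equals $(f\oplus f_S)(B')-(f\oplus f_S)(B)$, and (3.1) gives the bound. □

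Finally we choose a central Lagrange multiplier. For a base $B^*$ put $w^*=w(B^*)$. Let $\mathbb B$ be the unit ball of $\mathbf R^m$, and define
$$\mathcal Y=\mathrm{Conv}\Big(\mathbb B\cup\Big\{\frac{w(B)-w^*}{1+\omega(B)}\ \Big|\ B\text{ a base}\Big\}\Big).$$
We call $(\omega,w,B^*)$ *balanced* if $\min\omega=0$, $\omega(B^*)\le2$, and $-\mathcal Y\subseteq2m(m+1)\mathcal Y$.

**Lemma 3.6**: *If $\omega(B^*)\le\min\omega+1$, then there is $\xi_0\in\mathbb B$ such that adding $\langle\xi_0,w(B)\rangle$ and a constant to $\omega(B)$ makes the triple balanced.*

(Proof) Assume $\min\omega=0$. The function $D(\xi)=\min_B\{\omega(B)+\langle\xi,w(B)-w^*\rangle\}$ is concave, with $D(0)=0$ and $D\le1$. Let $\xi_0$ be the centroid of the convex body $\mathcal D=\{\xi\in\mathbb B\mid D(\xi)\ge-1\}$. By the Minkowski–Radon theorem [18],
$$\xi_0-\xi\in\mathcal D\ \Longrightarrow\ \xi_0+\xi/m\in\mathcal D. \tag{3.3}$$
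Taking $\xi=\xi_0$ and using concavity, we get $\|\xi_0\|\le m/(m+1)$ and $D(\xi_0)\ge-m/(m+1)$. Put $\omega'(B)=\omega(B)+\langle\xi_0,w(B)-w^*\rangle-D(\xi_0)$. Then $\min\omega'=0$ and $\omega'(B^*)\le2$.

Let $\xi$ lie in the polar of the set $\mathcal Y$ defined by $\omega'$. That is, $\|\xi\|\le1$ and $\langle\xi,w(B)-w^*\rangle\le1+\omega'(B)$ for all $B$. Then $\xi_0-\xi/(m+1)\in\mathcal D$, so $\xi_0+\xi/(m(m+1))\in\mathcal D$ by (3.3). This gives $-\langle\xi,w(B)-w^*\rangle\le m(m+1)(2+\omega'(B))$. Hence $-\xi/(2m(m+1))$ lies in the polar, as required. □

## 4. A Polynomial Algorithm

### 4.1. An enumeration algorithm

A subset of $E$ is *$k$-simple* if it is the preimage under $w$ of a Boolean combination of at most $k$ halfspaces. A *$k$-operation* on a set $C\subseteq E$ consists of three steps:

1. Choose $k$-simple sets $G,S,F_1,\dots,F_k$, a price $\pi$ on $F_1,\dots,F_k$, and a minimizer $M$ of $\omega+\pi$ on $\mathcal B(C,G)$.
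2. Replace $C$ by $(C\setminus S)\cup(M\cap S)$.
3. Insert or delete at most $k$ elements.

A set is *$k$-constructible* if it arises from $\emptyset$ by at most $k$ such operations. This property is monotone in $k$. Both it and genericity are unchanged when $\omega$ is multiplied by a positive number or an affine function of $w(B)$ is added to it.

**Algorithm** LIST($k$)

**Input**: A generic pair $(\omega,w)$ with rational values, and one base.

**Output**: A list of bases.

**Step 1**: Put $\mathcal C_0\leftarrow\{\emptyset\}$.

**Step 2**: For $i=1,\dots,k$ put $\mathcal C_i\leftarrow\mathcal C_{i-1}$. Then do (\*) for all $C\in\mathcal C_{i-1}$, all $k$-simple $G,S,F_1,\dots,F_k$, and all choices of profiles on $F_0,\dots,F_k$ from $\{0,\dots,n\}\times\{0,1/W,\dots,n\}^m$.

(\*) Minimize $\hat\omega(x)$ over the points $x$ that have these profiles and agree with $\chi_C$ outside $G$. If the solution found is $\chi_M$ for a base $M$, add to $\mathcal C_i$ all sets that differ from $(C\setminus S)\cup(M\cap S)$ in at most $k$ elements.

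**Step 3**: Return the bases in $\mathcal C_k$.

(End)

**Lemma 4.1**: *For fixed $m$ and $k$, Algorithm* LIST *runs in time polynomial in $n$, $W$, and the encoding length of the values of $\omega$. Its output contains every $k$-constructible base.*

(Proof) The subsets cut from $n$ points of $\mathbf R^m$ by halfspaces can be listed in polynomial time. So each pass of Step 2 multiplies the number of sets by a polynomial, and (V5) gives the time bound. Consider a $k$-operation, and run (\*) with the profiles of its minimizer $M$. The price is constant on the feasible set, so every optimal solution lies in the polytope $\Phi$ of (G). Hence it equals $\chi_M$. □

The main step is the following theorem.

**Theorem 4.2**: *For all $m$ and $\varepsilon>0$ there is $k=k(m,\varepsilon)$ with the following property. For every generic $(\omega,w)$ and every base $B^*$ with $\omega(B^*)\le\min\omega+1$, there is a $k$-constructible base $B$ with*
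$$\|w(B)-w(B^*)\|\le\varepsilon,\qquad\omega(B)\le\omega(B^*)+\varepsilon. \tag{4.1}$$

We prove it in Sections 4.2–4.4.

### 4.2. Rigid directions

Define $T(s)=(\mathrm{dist}(s,\mathbf Z),\ \mathrm{dist}(s-\frac14,\mathbf Z))$. This maps the four quarters of the circle $\mathbf R/\mathbf Z$ to the sides of a square. Opposite sides have $\ell_\infty$-distance $1/4$, and on any two adjacent quarters one coordinate of $T$ is affine with slope $\pm1$. Hence we have

(T) If $\delta\le1/16$ and the $T$-images of some reals have $\ell_\infty$-diameter at most $3\delta$, then modulo 1 these reals lie in an arc of length at most $3\delta$. On this arc one coordinate of $T$ is affine with slope $\pm1$.

Suppose that $\min\omega=0$ and $L\ge1$. We call $\theta\in\mathbf R^m$ *$L$-rigid* if $\|\theta\|\le L$ and each of the two coordinates $f$ of $e\mapsto T(\langle\theta,w(e)\rangle)$ satisfies
$$|f(B)-f(B')|\le L(2+\omega(B)+\omega(B'))\quad\text{for all bases }B,B'. \tag{4.2}$$
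Inequality (4.2) says that $\kappa(f/L)\le2$.

**Proposition 4.3**: *For all $m,q,L\ge1$ and $0<\gamma<1$ there is $k_1$ with the following property. Let $(\omega,w)$ be generic with $\min\omega=0$ and $\omega(B^*)\le2$, and let $\theta_1,\dots,\theta_q$ be $L$-rigid. Then there is a $k_1$-constructible base $P$ with*
$$\omega(P)\le\omega(B^*)+\gamma,\quad\|w(P)-w^*\|\le k_1,\quad|\langle\theta_i,w(P)-w^*\rangle|\le\gamma\ \ (i=1,\dots,q). \tag{4.3}$$

(Proof) In this proof "bounded" means bounded in terms of $m,q,L,\gamma$. Put $r=2q$, and let $\tau:E\to[0,\frac12]^r$ list the values $T(\langle\theta_i,w(e)\rangle)$. Put $\Lambda=80L/\gamma^2$. The number $\delta\le1/16$ will be chosen below.

*The random process.* Cover $[0,\frac12]^r$ by $N$ cells $\delta(z+[0,1)^r)$ with $z\in\mathbf Z^r$. The *neighborhood* of such a cell is $\delta(z+[-1,2)^r)$. Order the cells so that those with the same $z$ modulo 6 are consecutive, and call each such group a *round*.

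Let $E_t$ be the $\tau$-preimage of the $t$-th cell, and put $G_t=E_t\cup\dots\cup E_N$. Let $F^t$ consist of the elements of $G_t$ that $\tau$ maps into the $t$-th neighborhood. By (T), for each $i$ the values $\langle\theta_i,w(e)\rangle$ on $F^t$ lie in the integer translates of an interval of length at most $3\delta$. Partition $F^t$ into *classes* according to which translates contain these $q$ values. The number of classes is at most some $k_0$ depending only on $m,q,L$. Put $\nu=\nu(k_0)$.

Start with $B_0=B^*$. Given $B_{t-1}$, apply Lemma 3.1 to $x_0=\chi_{B_{t-1}}$ and the classes of $F^t$. This gives a random base $B_t$ with conditional mean $x_t$. Put
$$d_t=\|w(x_t)-w(B_{t-1})\|,\qquad\xi_t=w(B_t)-w(x_t).$$
By Lemma 3.1(a), $\omega(B_t)$ is a nonnegative supermartingale and $\mathbb E\sum_td_t\le2/\Lambda$. The $\xi_t$ are martingale differences. By parts (b) and (c),
$$\|\xi_t\|\le\nu\sqrt m,\qquad|\langle\theta_i,\xi_t\rangle|\le3\nu\delta. \tag{4.4}$$

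*The error.* Each step preserves the number of chosen elements in each class. So by (T), $\langle\theta_i,w(B_t)-w(B_{t-1})\rangle$ equals $\pm(\tau_l(B_t)-\tau_l(B_{t-1}))$ for one of the two coordinates $l$ belonging to $\theta_i$. The neighborhoods in one round are disjoint cubes of side $3\delta$ with period $6\delta$. Applying Lemma 3.5 to $\tau/L$ and to the bases before and after each round, we obtain
$$\mathbb E\sum_t|\langle\theta_i,w(B_t)-w(B_{t-1})\rangle|\le L_1:=2\cdot6^rL(4r+6).$$
Together with (4.4) this gives
$$\mathbb E\Big(\sum_t\langle\theta_i,\xi_t\rangle\Big)^2=\sum_t\mathbb E\langle\theta_i,\xi_t\rangle^2\le3\nu\delta\,(L_1+2L/\Lambda). \tag{4.5}$$
Here $\nu$, $L_1$, and $\Lambda$ do not depend on $\delta$. By Chebyshev's inequality we can fix $\delta$ so that the first of the following events has probability at most $\gamma/20$:
$$\max_i\Big|\sum_t\langle\theta_i,\xi_t\rangle\Big|>\frac\gamma2,\qquad\sum_td_t>\frac{\gamma}{2L},\qquad\max_t\omega(B_t)>\frac{40}\gamma.$$
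Each of the other two also has probability at most $\gamma/20$, by Markov's inequality and the maximal inequality for nonnegative supermartingales. On the other hand, Markov's inequality shows that $\omega(B_N)\le\omega(B^*)+\gamma$ has probability at least $\gamma/3$. Fix an outcome for which this holds and none of the three events occurs. Then $P=B_N$ satisfies (4.3) for any $k_1\ge1+N\nu\sqrt m$.

*Constructibility.* Note that $P$ agrees with $Q=B_t$ on $E_1\cup\dots\cup E_t$. Let $\pi$ be the price used in step $t$. Partition $E_t$ into a bounded number of sets $S$ by intersecting it with the classes and with the $w$-preimages of cubes of diameter at most $\delta/(2L\Lambda)$. On each $S$ the price varies by at most $\delta/(2L)$.

Fix a nonempty $S$. Redefine $\pi$ outside $F^t$ to be a constant, equal to one of its values on $S$. It is still a price on the classes, and $Q$ still minimizes $\omega+\pi$ on $\mathcal B(Q,F^t)$.

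The set $G_t\setminus F^t$ is the union of $2r$ sets $J$, on each of which some $\tau_l$ lies on one fixed side of the neighborhood. A move $(X,Y)$ of $Q$ between $S$ and $J$ changes that $\tau_l$ by at least $\delta|X|$ in absolute value. If the move does not increase $\omega+\pi$, it increases $\omega$ by at most $\delta|X|/(2L)$. Then (4.2) gives
$$\delta|X|\le L(2+2\omega(Q))+\delta|X|/2,$$
so $|X|$ is bounded. By Lemma 3.2, any minimizer of $\omega+\pi$ on $\mathcal B(Q,G_t)$ differs from $P$ in a bounded number of elements of $S$.

Thus, if $C$ agrees with $P$ outside $G_t$, one operation makes it agree with $P$ on $S$ and changes nothing else. All sets used are defined by a bounded number of halfspaces. Treating all sets $S$ for $t=1,\dots,N$ constructs $P$ with a bounded number of operations. □

### 4.3. The remaining directions

Consider a sequence of generic balanced triples $(\omega,w,B^*)$ with the same $m$, indexed by $k=1,2,\dots$. We suppress the index. Fix a nonprincipal ultrafilter on the indices; "almost all $k$" and "lim" refer to it.

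A sequence of vectors $\theta$ is *rigid* if there is one $L$ such that $\theta$ is $L$-rigid for almost all $k$. Let $R\subseteq\mathbf R^m$ be the linear span of the limits of rigid sequences.

Let $P$ be a sequence of bases such that $\omega(P)$ and $\|w(P)-w^*\|$ are bounded by a constant for almost all $k$. In this subsection $\delta$ ranges over $\{1/2,1/4,\dots\}$. A *$\delta$-cube* is the $w$-preimage of a cube $\delta(z+[0,1)^m)$ with $z\in\mathbf Z^m$. A *$\delta$-move* is a move $(X,Y)$ of $P$ from a $\delta$-cube to a $\delta$-cube. Its *direction* and *capacity* are
$$d=\frac{w(Y)-w(X)}{|X|},\qquad c=\frac{|X|}{1+\omega(P-X+Y)}.$$
Note that $\|d\|\le\sqrt m$. A *$(\delta,s)$-sum* is a vector $\sum_ij_id_i$ formed from at most $s$ $\delta$-moves with integers $0\le j_i\le\delta c_i$. If $\delta'\le\delta$, every $(\delta',s)$-sum is a $(\delta,s)$-sum.

Let $H_s$ be the set of $y\in\mathbf R^m$ such that, for every $\delta$ and almost all $k$, some $(\delta,s)$-sum is within $\delta$ of $y$. By the monotonicity just noted, it suffices that the bound on the distance tends to 0 along some sequence $\delta\to0$. Let $H$ be the closure of $\bigcup_sH_s$.

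**Proposition 4.4**: *We have $R^\perp\subseteq H$.*

(Proof) Let $\mathcal Y_\delta$ be the convex hull of $0$ and the vectors $cd$ of all $\delta$-moves. Since $w(P)-w^*$ is bounded, $\mathcal Y_\delta$ lies in a bounded multiple of $\mathcal Y$. By Lemma 3.3, $\mathcal Y$ lies in a multiple of $\mathcal Y_\delta+\mathbb B$, with a factor that depends on $\delta$ but not on $k$. As the triples are balanced, there is $L_\delta$ such that for almost all $k$
$$-\mathcal Y_\delta\subseteq L_\delta(\mathcal Y_\delta+\mathbb B). \tag{4.6}$$

*$H$ is a group.* Clearly $0\in H_s$ and $H_s+H_{s'}\subseteq H_{s+s'}$. Let $y\in H_s$ and fix $\delta$. Put $h_0=\delta^{-(m+1)}$, and choose $\delta'\le\delta/h_0$ so that $\beta:=s\delta'L_\delta\le\delta/(2h_0)$. For almost all $k$ there is a $(\delta',s)$-sum $y'$ within $\delta'$ of $y$, and $y'\in s\delta'\mathcal Y_\delta$. By (4.6) and Carathéodory's theorem there are at most $m+1$ $\delta$-moves with
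$$-y'=\sum_i\alpha_id_i+z,\qquad0\le\alpha_i\le\beta c_i,\quad\|z\|\le\beta.$$
Dirichlet's theorem gives integers $1\le h\le h_0$ and $j_i\ge0$ with $|h\alpha_i-j_i|\le\delta$. If $j_i\ge1$, then $j_i\le2h\alpha_i\le\delta c_i$. Therefore
$$(h-1)y'+\sum_ij_id_i=-y'-hz+\sum_i(j_i-h\alpha_i)d_i$$
is a $(\delta,s+m+1)$-sum within $(2+(m+1)\sqrt m)\delta$ of $-y$. Hence $-y\in H_{s+m+1}$.

So $H$ is a closed subgroup of $\mathbf R^m$. Any point outside such a subgroup has a nonintegral inner product with some $\theta_0$ satisfying $\langle\theta_0,H\rangle\subseteq\mathbf Z$. It therefore suffices to show that every such $\theta_0$ lies in $R$. Fix $\theta_0$ and $0<\gamma<1$. We will find a rigid sequence within distance $\gamma$ of $\theta_0$.

*A bound on residuals.* Consider only those $\delta$ with $\sqrt m\,\delta\|\theta_0\|\le1/10$. For a $\delta$-move, let $v$ be an integer nearest to the inner product of $\theta_0$ with the center of its target cube minus the center of its source cube. Put $\zeta=\langle\theta_0,d\rangle-v$, so that $|\zeta|\le3/5$. Let $\mathcal Z_\delta$ be the convex hull of $0$ and the points $c(d,\zeta)$ of all $\delta$-moves. We claim that for some $\delta$ and $L$, and almost all $k$,
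$$|z|\le L+\gamma\|y\|\qquad((y,z)\in\mathcal Z_\delta). \tag{4.7}$$

Suppose not, and put $\beta=1/(8(m+2))$. For each $\delta$ and almost all $k$, take a point violating (4.7) with $L=1/(2\beta\delta)$ and divide it by $2|z|$. By Carathéodory's theorem we obtain at most $m+2$ $\delta$-moves with
$$\sum_i\alpha_i\zeta_i=\pm\tfrac12,\qquad\Big\|\sum_i\alpha_id_i\Big\|\le\frac1{2\gamma},\qquad0\le\alpha_i\le\beta\delta c_i.$$
If $\alpha_i\ge\beta$ and $|\zeta_i|\ge\beta$ for some $i$, then $\delta c_i\ge1$, and we put $y'=d_i$. Otherwise we put $y'=\sum_i\lfloor\alpha_i\rfloor d_i$; in this case rounding down changes $\sum_i\alpha_i\zeta_i$ by at most $1/8$.

In both cases $y'$ is a $(\delta,m+2)$-sum with $\mathrm{dist}(\langle\theta_0,y'\rangle,\mathbf Z)\ge\beta$, and $\|y'\|$ is bounded independently of $k$ and $\delta$. Take the limit in $k$, and then an accumulation point as $\delta\to0$. This is a point of $H_{m+2}$ whose inner product with $\theta_0$ is not an integer, a contradiction. The claim follows.

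*A rigid sequence.* By (4.7) and the minimax theorem there are $\xi_+,\xi_-\in\gamma\mathbb B$, depending on $k$, such that
$$z\le L+\langle\xi_+,y\rangle,\qquad-z\le L+\langle\xi_-,y\rangle\qquad((y,z)\in\mathcal Z_\delta).$$
Adding these gives $-\langle\xi_++\xi_-,y\rangle\le2L$ on $\mathcal Y_\delta$. Then (4.6) gives $\langle\xi_++\xi_-,y\rangle\le L_\delta(2L+2)$ on $\mathcal Y_\delta$. Hence $|z-\langle\xi_+,y\rangle|\le L':=L+L_\delta(2L+2)$ on $\mathcal Z_\delta$. With $\theta=\theta_0-\xi_+$, every $\delta$-move therefore satisfies
$$\big|\langle\theta,w(Y)-w(X)\rangle-v|X|\big|\le L'(1+\omega(P-X+Y)). \tag{4.8}$$

Refine the $\delta$-cubes according to $\lfloor4\langle\theta,w(e)\rangle\rfloor$. The number of parts is bounded independently of $k$. Let $f$ be a coordinate of $T(\langle\theta,w(\cdot)\rangle)$, and let $(X,Y)$ be a move of $P$ from a part to a part. The numbers $\langle\theta,w(e)\rangle$ for $e\in X$ lie in one interval $[j/4,(j+1)/4)$. The numbers $\langle\theta,w(e)\rangle-v$ for $e\in Y$ also lie in one such interval.

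If the two intervals coincide, the coordinates of $T$ are affine there with slope $\pm1$. If they differ, all differences between the second group of numbers and the first have the same sign, and the coordinates of $T$ are 1-Lipschitz. In both cases $|f(Y)-f(X)|$ is at most the left-hand side of (4.8).

Lemma 3.3 now gives $|f(B)-f(P)|\le L''(1+\omega(B))$ for all bases $B$, with $L''$ independent of $k$. So $\theta$ is rigid. Since $\gamma$ was arbitrary and $R$ is closed, $\theta_0\in R$. □

### 4.4. Validity of the algorithm

(Proof of Theorem 4.2) We may assume $\varepsilon\le1$. The modification in Lemma 3.6 changes $\omega(B)-\omega(B^*)$ by at most $\|w(B)-w^*\|$. So, after halving $\varepsilon$, it suffices to prove (4.1) for generic balanced triples. Suppose that for every $k$ there is such a triple for which no $k$-constructible base satisfies (4.1). We apply Section 4.3 to this sequence.

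Choose rigid sequences $\theta_1,\dots,\theta_q$ whose limits span $R$, taking $\theta_1=0$ if $R=\{0\}$. Choose $0<\gamma\le\varepsilon/4$ so that every $z$ with $|\langle\lim\theta_i,z\rangle|\le\gamma$ for all $i$ is within $\varepsilon/4$ of $R^\perp$.

For almost all $k$, Proposition 4.3 gives a $k_1$-constructible base $P$ satisfying (4.3), with $k_1$ independent of $k$. Thus $\lim(w^*-w(P))$ is within $\varepsilon/4$ of $R^\perp$. By Proposition 4.4 there are $s$ and $y\in H_s$ such that $\|w^*-w(P)-y\|<\varepsilon/2$ for almost all $k$.

Choose $\delta$ with $s\delta\le\varepsilon/4$ and $\delta(1+\sqrt m\,\nu(2s))\le\varepsilon/2$. For almost all $k$ there is a $(\delta,s)$-sum $\sum_ij_id_i$ within $\delta$ of $y$. Using its moves $(X_i,Y_i)$, put
$$x_0=\chi_P+\sum_i\frac{j_i}{|X_i|}(\chi_{Y_i}-\chi_{X_i}).$$
We have $j_i/|X_i|\le\delta/(1+\omega(P-X_i+Y_i))$. So $x_0$ is a convex combination of bases and $\hat\omega(x_0)\le\omega(P)+s\delta$. It agrees with $\chi_P$ outside at most $2s$ $\delta$-cubes, and its sum on each of these cubes is an integer.

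Apply Lemma 3.1 to these cubes with $\Lambda=\infty$. Some outcome $B$ has $\omega(B)\le\hat\omega(x_0)$. Parts (b) and (c) give $\|w(B)-w(x_0)\|\le\nu(2s)\sqrt m\,\delta$. Since $w(x_0)=w(P)+\sum_ij_id_i$, the base $B$ satisfies (4.1).

The base $B$ arises from $P$ by one operation, in which $G=S$ is the union of these cubes. Hence $B$ is $k_2$-constructible for some $k_2$ independent of $k$. This is a contradiction for $k\ge k_2$. □

(Proof of Theorem 2.1) Assume $\varepsilon\le1$, put $\varepsilon'=\varepsilon/6$, and scale the inequalities so that every $a_i=1$. Let $E$ consist of $K$ copies of each $u\in U$ and $K|U|$ dummy elements, so that $n=2K|U|$. For $|B|=n/2$, let $p_B(u)$ count the copies of $u$ in $B$, and put $\omega_0(B)=g(p_B)$. All other sets have value $+\infty$.

This is a valuated matroid. Indeed, regard the dummies as copies of the appended coordinate. In (2.3), exchange $e$ with another copy of the same coordinate if $B'\setminus B$ contains one. Otherwise use M-convexity.

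Let $A_e$ be the column of $A$ belonging to $e$, with $A_e=0$ for dummies. Put $W=\lceil n/\varepsilon'\rceil$, and obtain $w(e)$ by rounding $(A_e+\mathbf 1)/2$ down to multiples of $1/W$. For any bases $B,B'$,
$$\|Ap_B-Ap_{B'}-2(w(B)-w(B'))\|_\infty\le\varepsilon'. \tag{4.9}$$
Let $\omega_1$ be the perturbation of $\omega_0$ from Lemma 2.3. Then $0\le\omega_1-\omega_0\le\varepsilon'$ on the bases, and the values of $\omega_1$ have polynomial length.

Run LIST($k(m,\varepsilon')$) on $(\omega_1,w)$. Among the listed bases with $Ap_B\le b+\varepsilon\mathbf 1$, return a point $p_B$ of least value $g(p_B)$. If there is none, report infeasibility. The time bound follows from Lemma 4.1.

Suppose that $(P)$ has an optimal solution $p^*=p_{B^*}$. Let $\lambda\ge0$ be an optimal multiplier of the linear program in (2.2). For every $p\in\mathrm{dom}\,g$,
$$g(p)+\langle\lambda,Ap\rangle\ \ge\ \mathrm{OPT}-\Gamma+\langle\lambda,b+\mathbf 1\rangle\ \ge\ g(p^*)+\langle\lambda,Ap^*\rangle-\Gamma+\|\lambda\|_1. \tag{4.10}$$
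Taking $p=p^*$ shows $\|\lambda\|_1\le\Gamma$. Put
$$\omega(B)=\frac{\omega_1(B)+2\langle\lambda,w(B)\rangle}{\Gamma+\varepsilon'}.$$
By (4.9) and (4.10), $\omega(B^*)\le\min\omega+1$. The functions $\omega$ and $\omega_1$ have the same constructible sets. So Theorem 4.2 and Lemma 4.1 give a listed base $B$ satisfying (4.1) with $\varepsilon'$. For this base,
$$\|Ap_B-Ap^*\|_\infty\le3\varepsilon',\qquad g(p_B)-\mathrm{OPT}\le3\varepsilon'\Gamma+2\varepsilon'\le\tfrac12\varepsilon\Gamma+\tfrac13.$$
The number $g(p_B)-\mathrm{OPT}$ is an integer. If it is positive, then $1/3$ is less than half of it. In either case it is at most $\varepsilon\Gamma$. □

## 5. Extensions and Limitations

### 5.1. Nonlinear side conditions

The list computed above does not depend on $b$. It approximates all points of the effective domain at once.

**Theorem 5.1**: *Fix $m$ and $\varepsilon>0$. Under* (i) *and* (ii) *one can compute, in time polynomial in $K$ and the input length, a list of points of $\mathrm{dom}\,g$ with the following property. For every $p^*\in\mathrm{dom}\,g$ the list contains a point $p$ with*
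$$|(Ap-Ap^*)_i|\le\varepsilon a_i\quad(i=1,\dots,m),\qquad g(p)-\min g\le(1+\varepsilon)(g(p^*)-\min g).$$

(Proof) Repeat the last part of the preceding proof with $\lambda=0$, with $g(p^*)$ in place of OPT, and with $\Gamma=g(p^*)-\min g$. □

In particular, consider a matroid given by an independence oracle, with rational weight vectors in $[-1,1]^m$. For fixed $m$ and $\varepsilon$ we can compute, in polynomial time, bases whose weights form an $\varepsilon$-net of the weights of all bases. Hence any 1-Lipschitz function of the weight vector, convex or not, can be minimized over the bases with additive error $\varepsilon$ and polynomially many evaluations.

### 5.2. What cannot be improved

The number $m$ must be fixed unless P = NP. For $g=0$ on $\{0,1\}^U$, coefficients in $\{0,\pm1\}$, integral $b$, and $\varepsilon<1$, no violation is possible. The problem then contains exact cover.

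The running time cannot be polynomial in $1/\varepsilon$, even for $m=2$. For integer weights and $\varepsilon$ below the reciprocal of the largest weight, the algorithm decides whether a matroid has a base of a given weight. This cannot be done in pseudo-polynomial time in the oracle model [4].

Theorem 2.1 has no analogue for L$^\natural$-convex functions unless P = NP. For a set $X$ of vertices and edges of a simple graph, let $f(X)$ count the pairs consisting of an edge in $X$ and an end-vertex of it outside $X$. This function is nonnegative and submodular. Four inequalities with coefficients in $\{0,\pm1\}$ require $X$ to have exactly $s$ vertices and $\binom s2$ edges. The optimal value is 0 if and only if the graph has a clique of size $s$.

## 6. Concluding Remarks

We have shown that integer M$^\natural$-convex minimization with a fixed number of linear inequalities can be solved with an arbitrarily small additive violation and an arbitrarily small relative loss. The time is polynomial in the input length and the side length $K$ of the domain.

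Three questions remain. First, our proof gives no explicit value of $k(m,\varepsilon)$, and we do not know whether the degree of the polynomial can be made independent of $m$ and $\varepsilon$. Second, our running time is polynomial in $K$, whereas that of the continuous algorithms of [8] is polynomial in $\log K$. Third, we do not know whether the loss $\varepsilon\Gamma$ in the objective can be removed.
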